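# Minimax Sample Complexity of Offline Pricing with Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the offline pricing problem of Bu, Simchi-Levi and Wang (2023), in which a retailer with finite inventory learns a linear demand model from censored sales. Under a lower bound on the growth of the demand distribution, they showed that $O(\varepsilon^{-2}\log(1/\delta))$ samples bring the worst-case revenue loss within $\varepsilon$ of the minimax loss $\Delta$ with probability $1-\delta$. We give an algorithm that, under the same assumption, needs $O((\varepsilon^{-1}+\Delta\varepsilon^{-2})\log(1/\delta))$ samples. For identifiable problems this is a quadratic improvement, which the earlier algorithm provably cannot attain. We also remove the growth assumption. The complexity is then of order $\varepsilon^{-2}$ in general, but of order $\varepsilon^{-1}$ for every distribution when the optimal price is below the price cap and its stock-out threshold is observable at two historical prices. Lower bounds match these guarantees up to constant factors, jointly in accuracy, confidence, minimax loss, growth, price dispersion and degree of censoring.

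*Key words:* price optimization, demand censoring, offline learning, minimax lower bound, fast rates

## 1. Introduction

A retailer who sets prices from past sales loses revenue for two reasons. Stock-outs hide the upper tail of demand, and further records of the same kind cannot recover it. The visible part of demand is also known only up to sampling error. Bu, Simchi-Levi and Wang (2023), henceforth BSW, characterized the first loss and gave an upper bound on the second. This paper determines the order of the second.

### 1.1. Model Overview and Research Question

Demand is linear in price, with unknown slope and unknown base demand distribution. The retailer has at least $N$ sales records at each of $K$ price-inventory pairs. A price is judged by its largest revenue loss over the distributions that censoring leaves indistinguishable. The smallest achievable value of this loss is $\Delta$.

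Theorems 2 and 3 of BSW give their algorithm, D2ACD, the same $\varepsilon^{-2}$ sample complexity whether or not $\Delta=0$. Both require the distribution function to grow at least at some rate $g>0$. We ask two questions:

1. How many samples are necessary and sufficient under this assumption?
2. What can be achieved without it?

### 1.2. Key Challenges

Strong concavity suggests that an estimation error of order $N^{-1/2}$ should cost only $N^{-1}$. However, the worst-case loss has kinks at the edge of the observable region and at every atom of demand. Their locations depend on the unknown slope, so a slope error can have a first-order cost.

The slope must therefore be learned as precisely as the unknown distribution permits. The remaining error must also be steered to the cheaper side of the kink that censoring creates.

### 1.3. Main Results and Contributions

**Sharp sample complexity.** Suppose two historical prices differ by at least $\rho$, each yields an uncensored sale with probability at least $\gamma_0$, and $\Delta\le\Delta_0$. Define

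$$
\mathfrak N=\frac{\Delta_0}{\varepsilon^2}+\frac{1}{g\rho\varepsilon+\gamma_0\rho^2\varepsilon^2}+\frac1{\gamma_0}. \tag{1}
$$

We show that $O(\mathfrak N\log(K/\delta))$ samples per pair suffice for every design (Theorem 1). On an explicit two-price design, $\Omega(\mathfrak N\log(1/\delta))$ are necessary (Theorem 3). The value $g=0$, meaning no growth assumption, is allowed.

**Fast rates without a growth assumption.** An identifiable problem can need $\varepsilon^{-2}$ samples when only one historical price reveals the stock-out threshold of the optimal price. If two prices reveal it, $\varepsilon^{-1}$ samples suffice for every distribution (Theorem 2).

**One algorithm for all cases.** The algorithm does not use $\varepsilon$, $\Delta$, $g$, $\gamma_0$ or any smoothness parameter. A new algorithm is needed: D2ACD loses order $N^{-1/2}$ on a fixed identifiable instance that satisfies the assumptions of BSW (Proposition 4).

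Table 1 summarizes the rates.

| Problem class | BSW (upper bound) | This paper (upper and lower bounds) |
|---|---|---|
| Identifiable, growth $g\ge\varepsilon$ | $g^{-2}\varepsilon^{-2}$ | $g^{-1}\varepsilon^{-1}$ |
| $\Delta\le\Delta_0$, growth $g\ge\varepsilon$ | $g^{-2}\varepsilon^{-2}$ | $g^{-1}\varepsilon^{-1}+\Delta_0\varepsilon^{-2}$ |
| Any distribution | not covered | $\varepsilon^{-2}$ |
| Any distribution, threshold seen at two prices | not covered | $\varepsilon^{-1}$ |
| Identifiable, $\theta$-Hölder c.d.f. | not covered | $\varepsilon^{-2/(1+\theta)}$ |

**Table 1.** Sample complexity for fixed $K,\rho,\gamma_0,\delta$. The last two rows assume that the optimal price is below the price cap.

### 1.4. Related Literature

The model, the ambiguity set and the reduction to optimistic and pessimistic revenues are due to BSW. So is the idea of learning the slope from uncensored quantiles. To our knowledge, theirs is the best previous guarantee for this problem.

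Hssaine and Sinclair (2024) carry the framework to the censored newsvendor. They obtain an $N^{-1/2}$ rate without a growth assumption, with lower bounds matching up to logarithms. Kumar and Mouchtaki (2026) compute the exact worst-case regret of classical newsvendor policies. Marla et al. (2026) study reserve prices with censored bids and obtain an $N^{-1}$ rate in a special fully identified case. None of these models has an unknown demand slope. Gundem and Qi (2025) treat a different, dynamic pricing and inventory model with dependent demand.

Xu et al. (2025) study online pricing with censored linear demand and a Lipschitz noise c.d.f. Like them, we estimate the derivative of revenue and exploit curvature near its zero. In our setting prices cannot be chosen, atoms are allowed, and the optimum may be unobservable. Excess-regret bounds of the form $\sqrt{\Delta/N}+1/N$ appear in Agarwal and Zhang (2022) for squared-loss prediction under distribution shift.

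Our slope interval follows the classical method of inverting confidence bands for a shift (Doksum and Sievers 1976; see Lu et al. 1994 for censored data). It is well known that a density jump permits location estimation at rate $1/N$ (Ibragimov and Has'minskii 1981). Compton and Valiant (2025) and Wang and Gao (2026) study location estimators that adapt to such features. The concentration and testing tools we use are standard. Our contribution is the pricing rule, its perturbation analysis and the matching hard instances.

### 1.5. Structure and Notations

Section 2 states the model and Section 3 analyzes the loss. Section 4 presents the algorithm. Sections 5 and 6 give the upper and lower bounds, and Section 7 concludes. Proofs are in the appendices.

We write $[K]=\{1,\dots,K\}$, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

## 2. Model Formulation

The retailer holds $y>0$ units and chooses a price $p\in[\underline p,\bar p]\subset(0,\infty)$. Demand is $\xi-bp$. The slope $b$ lies in a known interval $[\underline b,\bar b]\subset(0,\infty)$, and the base demand $\xi\ge0$ has c.d.f. $F$. An *instance* is a pair $(b,F)$. BSW require demand to be nonnegative at all feasible prices, which implies $\xi\geq 0$.

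Under a c.d.f. $H$, expected revenue is $R_H(p)=p\,\mathbb E_H[\min\{\xi-bp,y\}]$. Let $p^*$ be the largest maximizer of $R_F$ on $[\underline p,\bar p]$. We call $y+bp$ the *stock-out threshold* of the price $p$.

### 2.1. Data-Driven Problem with Censored Demand

There are $K\ge2$ fixed pairs $(p_i,y_i)$ with $p_i\in[\underline p,\bar p]$ and $y_i>0$. The retailer observes

$$S_i^n=\min\{\xi_i^n-bp_i,\;y_i\},\qquad i\in[K],\ n\in[N_i],$$

where the $\xi_i^n$ are independent draws from $F$. Put $N=\min_iN_i$, $\lambda_i=y_i+bp_i$ and $\gamma_i=\mathbb P[\xi<\lambda_i]$. The *observable boundary* is $\lambda=\max_i\lambda_i$. Also let $\gamma=\max_i\gamma_i$ and $\bar\lambda=\max_i\{y_i+\bar bp_i\}$.

The ambiguity set $\mathcal F$ consists of all c.d.f.s that agree with $F$ on $(-\infty,\lambda)$. The worst-case loss and the minimax loss are

$$
L(p)=\sup_{H\in\mathcal F}\Big\{\max_{p'\in[\underline p,\bar p]}R_H(p')-R_H(p)\Big\},\qquad \Delta=\min_{p\in[\underline p,\bar p]}L(p).
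$$

We call an instance *identifiable* if $\Delta=0$. This agrees with the definition of BSW by their Theorem 1 and Propositions 6 and 7.

### 2.2. Data Metrics

For two historical pairs, define

$$\rho_{ij}=|p_i-p_j|,\qquad \lambda_{ij}=\min\{\lambda_i,\lambda_j\},\qquad \gamma_{ij}=\min\{\gamma_i,\gamma_j\}.$$

**Definition 1.** Let $\xi_0$ be the smallest support point of $F$. We say that $F$ has *growth* $g\ge0$ if $F(x)\ge g(x-\xi_0)$ at every support point $x<\lambda$. The class $\mathcal I(\Delta_0,g,\rho,\gamma_0)$ consists of the instances that have $\Delta\le\Delta_0$, growth $g$, and indices $i,j$ with $\rho_{ij}\ge\rho$ and $\gamma_{ij}\ge\gamma_0$.

Every distribution has growth $0$. Assumption 1 of BSW requires one of two things below $\lambda$. Either $\xi$ has a density of at least $g$, or it has finitely many atoms $x_1<x_2<\cdots$ with $F(x_{k+1})-F(x_k)\ge g(x_{k+1}-x_k)$. Each implies growth $g$.

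Throughout, $C$ and $C'$ denote constants that depend only on $(y,\bar p,\underline b,\bar b,\bar\lambda)$.

## 3. Structure of the Worst-Case Revenue Loss

### 3.1. Underpricing and Overpricing Losses

For a nondecreasing $H:\mathbb R\to[0,1]$ and $z\ge0$, define

$$\Psi_H(z)=y-\int_0^{y+z}H(x)\,dx-zH(y+z).$$

For $H\in\mathcal F$, the right derivative of $R_H$ at $p$ is $\Psi_H(bp)$. The function $\Psi_H$ is at most $y$ and is nonincreasing in $H$. It is also nonincreasing in $z$, because for $z\le z'$,

$$
\Psi_H(z)-\Psi_H(z')=\int_{y+z}^{y+z'}\!H+(z'-z)H(y+z')+z\big[H(y+z')-H(y+z)\big]. \tag{2}
$$

Let $F_{\max}=\min\{F,\gamma\}$, which sends the hidden mass to infinity. Let $F_{\min}$ be the c.d.f. of $\min\{\xi,\lambda\}$. The subscripts refer to revenue, so $F_{\max}\le F_{\min}$. For $p\ge0$, the optimistic and pessimistic marginal revenues are

$$h_{\max}(p)=\Psi_{F_{\max}}(bp),\qquad h_{\min}(p)=\Psi_{F_{\min}}(bp).$$

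Both are right-continuous. The underpricing and overpricing losses are

$$
A(p)=\int_p^{\bar p}h_{\max}(t)^+dt,\qquad B(p)=\int_{\underline p}^p h_{\min}(t)^-dt. \tag{3}
$$

The following is a marginal-revenue form of Proposition 7 of BSW.

**Proposition 1.** *We have $L=\max\{A,B\}$. The equation $A=B$ has a root in $[\underline p,\bar p]$, and every root $p_\Delta$ satisfies $A(p_\Delta)=B(p_\Delta)=\Delta$. If $p^*<\bar p$ and $y+bp^*<\lambda$, then $\Delta=0$.*

### 3.2. Stability of the Square Root of the Loss

Revenue need not be strongly concave everywhere. But marginal revenue can be small only if inventory is often left over, and this forces curvature. The next result uses this fact and holds for every $F$.

**Proposition 2.** *Let $\mu=by/(2(y+2b\bar p))$, let $h\in\{h_{\max},h_{\min}\}$, and let $I\subseteq[\underline p,\bar p]$ be an interval. For either sign, the function*

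$$t\mapsto\Big(\int_I(h(p)-t)^{\pm}\,dp\Big)^{1/2}$$

*is $(2\mu)^{-1/2}$-Lipschitz on $(-\infty,y/2]$.*

## 4. Data-Driven Algorithm under Censored Demand

### 4.1. Algorithm Description

Let $\hat F_i$ be the empirical c.d.f. of the sales at pair $i$, and let $\hat q_i(u)=\inf\{x:\hat F_i(x)\ge u\}$. Let $\hat\gamma_i$ be the fraction of these sales strictly below $y_i$, and put $\hat\gamma_{ij}=\min\{\hat\gamma_i,\hat\gamma_j\}$.

---

**Algorithm 1: Shaded Minimax Pricing (SMP)**

**Input:** the data, $y$, $[\underline p,\bar p]$, $[\underline b,\bar b]$ and $\delta\in(0,1)$. Set $\alpha=\sqrt{\log(4K^2/\delta)/N}$ and $v=(100\alpha)^2$.

**Step 1: bracketing the slope.** Let $[b_L,b_U]$ be the set of $b'\in[\underline b,\bar b]$ that satisfy

$$
b'(p_j-p_i)\le\hat q_i(u)-\hat q_j\big(u-10\alpha\sqrt\Gamma\big) \tag{4}
$$

for all ordered pairs $i\ne j$ with $\hat\gamma_{ij}\ge v$, both $\Gamma\in\{v,\hat\gamma_{ij}\}$, and all $u\in(10\alpha\sqrt\Gamma,\Gamma]$. If this set is empty, use $[\underline b,\bar b]$.

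**Step 2: estimating marginal revenues.** Set

$$\hat F_{\max}(x)=\max_i\min\{\hat F_i(x-b_Lp_i),\hat\gamma_i\},\qquad \hat F_{\min}(x)=\min_i\hat F_i(x-b_Lp_i),$$

$$\hat h_{\max}(p)=\Psi_{\hat F_{\max}}(b_Up),\qquad \hat h_{\min}(p)=\Psi_{\hat F_{\min}}(b_Up).$$

**Step 3: balancing the two losses.** Define $\hat A$ and $\hat B$ by (3), using $\hat h_{\max}$ and $\hat h_{\min}$.

**Output:** the smallest $\hat p\in[\underline p,\bar p]$ with $\hat A(\hat p)=\hat B(\hat p)$.

---

Empirical quantiles are step functions, so Step 1 has finitely many distinct constraints. In Step 3, $\hat A-\hat B$ is continuous, nonincreasing and piecewise quadratic. It is nonnegative at $\underline p$ and nonpositive at $\bar p$, so $\hat p$ exists and is easy to compute.

### 4.2. Illustration for Step 1 in SMP

Step 1 compares quantiles at two scales. The scale $v$ uses the very bottom of the distribution, and the scale $\hat\gamma_{ij}$ uses everything that both pairs reveal. Write $w=b_U-b_L$.

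**Lemma 1 (Width of the slope interval).** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which $b\in[b_L,b_U]$ and the following hold for all $i,j$ with $\rho_{ij}>0$ and $\gamma_{ij}\ge2v$:*

*(i) $w\le83\bar\lambda\alpha/(\rho_{ij}\sqrt{\gamma_{ij}})$;*

*(ii) if $F$ has growth $g>0$, then $w\le2v/(g\rho_{ij})$;*

*(iii) $F(x)-F(x-\rho_{ij}w/2)\le21\alpha$ for every $x<\lambda_{ij}$.*

By part (ii), the slope is learned at rate $1/N$ under the assumption of BSW. Part (iii) explains the value of a second price. Concentrated probability mass makes slope errors costly, but if both prices reveal that mass, it also narrows the slope interval.

### 4.3. Illustration for Step 2 in SMP

Step 2 recovers base demand with the lowest plausible slope and forecasts with the highest. The slope error can then move the marginal revenue curves only to the left, so the price is shaded downward.

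**Lemma 2 (One-sided horizontal error).** *Let $\eta=(y+2\bar b\bar p)\alpha$ and $\beta=\bar pw/b$. On $\mathcal E$, both pairs $(h,\hat h)=(h_{\max},\hat h_{\max})$ and $(h_{\min},\hat h_{\min})$ satisfy*

$$
h(p+\beta)-\eta\le\hat h(p)\le h(p)+\eta\qquad\text{for all }p\in[\underline p,\bar p]. \tag{5}
$$

### 4.4. Illustration for Step 3 in SMP

Fix a root $p_\Delta$ as in Proposition 1 and define

$$
s=h_{\max}(p_\Delta)^+,\qquad J=\sup\big\{h_{\max}(p)^+-h_{\max}(p')^+:\ \underline p\le p\le p'\le\min\{p+\beta,p_\Delta\}\big\}.
$$

Both lie in $[0,y]$.

**Proposition 3.** *Suppose (5) holds with $\eta\le y/2$, and put $\kappa=\eta/\sqrt{2\mu}$. Then*

$$L(\hat p)-\Delta\le8\kappa\sqrt\Delta+16\kappa^2+5\beta(s+J).$$

The vertical error $\eta$ thus has a first-order effect only in proportion to $\sqrt\Delta$. Because of the shading, the horizontal error $\beta$ is charged only for the behavior of $h_{\max}$ at and to the left of $p_\Delta$.

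## 5. Finite-Sample Probability Bounds of the SMP Algorithm

### 5.1. General Problems

**Theorem 1 (Sample complexity).** *Let $\Delta_0\ge0$, $g\in[0,1]$, $\rho>0$, $\gamma_0\in(0,1]$ and $\varepsilon,\delta\in(0,1)$. If $N\ge C\,\mathfrak N\log(K/\delta)$, with $\mathfrak N$ as in (1), then on every instance in $\mathcal I(\Delta_0,g,\rho,\gamma_0)$,*

$$
\mathbb P\big[L(\hat p)-\Delta\le\varepsilon\big]\ge1-\delta. \tag{6}
$$

The bound of BSW has order $(1+g^{-2}\sigma_p^{-2})\,\varepsilon^{-2}\log(K/\delta)$, where $\sigma_p^2$ is the variance of the historical prices. To compare, take $\rho$ to be the range of those prices, so that $\rho\ge2\sigma_p$. For identifiable problems, Theorem 1 replaces $(g\sigma_p\varepsilon)^{-2}$ by at most $(g\rho\varepsilon)^{-1}$. For unidentifiable problems, the coefficient of $\varepsilon^{-2}$ is proportional to $\Delta$ and does not depend on $g$ or $\rho$.

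BSW also presuppose that each pair has an uncensored sale. The term $1/\gamma_0$ in (1) replaces that condition, and Theorem 3 shows that it is necessary.

Taking $g=0$ and $\delta=1/N$ shows that the loss vanishes in probability whenever $\Delta=0$ and two distinct prices have $\gamma_i>0$. Hence the identifiability criterion of BSW also holds without their Assumption 1.

### 5.2. Identifiable Problems without a Growth Assumption

**Theorem 2 (Fast rates without growth).** *Let $\rho>0$ and $\varepsilon,\delta\in(0,1)$, and suppose $p^*<\bar p$.*

*(i) Suppose $y+bp^*<\lambda_{ij}$ for some $i,j$ with $\rho_{ij}\ge\rho$. Then $\Delta=0$, and (6) holds whenever*

$$N\ge\frac{C}{\rho^2\varepsilon}\log\frac K\delta.$$

*(ii) Suppose the instance lies in $\mathcal I(0,0,\rho,\gamma_0)$ with $\gamma_0>0$. Suppose also that $F(x)-F(x-r)\le Mr^\theta$ for all $x<\lambda$ and $r>0$, where $M\ge1$ and $\theta\in[0,1]$. Then (6) holds whenever*

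$$N\ge\frac{C}{\gamma_0\rho^2}\Big(\frac M\varepsilon\Big)^{2/(1+\theta)}\log\frac K\delta.$$

The constant in part (i) does not depend on $F$, which may have atoms, gaps or a singular part.

## 6. Lower Bounds

In this section $y=4$, $[\underline p,\bar p]=[4,8]$, $[\underline b,\bar b]=[1/4,1]$, $K=2$ and $N_1=N_2=N$. For $\rho\in(0,2]$ we use two designs:

- **Design I:** $(p_1,y_1)=(8,3)$ and $(p_2,y_2)=(8-\rho,1+\rho)$.
- **Design II:** $(p_1,y_1)=(8,4)$ and $(p_2,y_2)=(8-\rho,4+\rho)$.

In both designs $\bar\lambda\le12$, so the constants in Theorems 1 and 2 are absolute.

### 6.1. Limits for All Algorithms

**Theorem 3 (Matching lower bounds).** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le10^{-4}$, $0<\delta\le1/8$, $\Delta_0\in[0,1/25]$, $g\in[0,1/10]$, $\gamma_0\in(0,1/10]$ and $\theta\in[0,1]$. Consider any algorithm, possibly randomized and informed of these parameters.*

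*(i) If it satisfies (6) on all of $\mathcal I(\Delta_0,g,\rho,\gamma_0)$ under Design I, then $N\ge c\,\mathfrak N\log(1/\delta)$.*

*(ii) If it satisfies (6) on all instances of Theorem 2(i) under Design II, then $N\ge c\rho^{-2}\varepsilon^{-1}\log(1/\delta)$.*

*(iii) If it satisfies (6) on all instances of Theorem 2(ii) with $M=6$ under Design I, then $N\ge c\gamma_0^{-1}\rho^{-2}\varepsilon^{-2/(1+\theta)}\log(1/\delta)$.*

All instances in the proof have nonnegative demand. For $g>0$, those in part (i) satisfy Assumption 1 of BSW with constant $g$. Formula (1) is therefore sharp within the original model.

### 6.2. Comparison with D2ACD

**Proposition 4.** *Under Design I with $\rho=1$, there is a fixed identifiable instance satisfying Assumption 1 of BSW on which*

$$\liminf_{N\to\infty}\mathbb P\big[L(p^{\mathsf{D2ACD}})\ge N^{-1/2}\big]\ge0.4.$$

On the same instance, Theorem 1 bounds the loss of SMP by $O(\log(2/\delta)/N)$ with probability $1-\delta$.

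## 7. Conclusion and Future Research

In offline pricing with censored data, the $\varepsilon^{-2}$ rate has two sources. One is a positive minimax loss. The other is concentrated demand near the optimal stock-out threshold that only one historical price reveals, combined with a slope that is hard to learn. Stocking generously at two different prices removes both.

Some questions remain open. Our lower bounds use particular two-price designs and do not address the factor $\log K$ or the gain from pooling many prices. Theorem 2, unlike Theorem 1, excludes an optimum at the price cap. Our constants are not optimized and grow as $y\downarrow0$, so a practical implementation would need sharper bands.

## Appendix. Proof of Theorems 1 and 2

Work on $\mathcal E$, and let $i,j$ be the indices in the hypothesis. Note that $\rho\le\bar p$ and $\alpha^2\le4\log(K/\delta)/N$. Whenever $\eta\le y/2$, Lemma 2 and Proposition 3 give

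$$
L(\hat p)-\Delta\le C'\big(\alpha\sqrt\Delta+\alpha^2+w(s+J)\big). \tag{7}
$$

The constant $C'$ may change from line to line, but it does not depend on the constant $C$ in the theorems.

**Theorem 1.** Put $c_0=4/C$, so that $\alpha^2\le c_0/\mathfrak N$. We use the three terms of (1) in turn.

The last term gives $\alpha^2\le c_0\gamma_0$. For small $c_0$, this implies $\eta\le y/2$ and $\gamma_{ij}\ge2v$.

The first term gives $\alpha\sqrt\Delta\le\sqrt{c_0}\,\varepsilon$.

The middle term gives $\alpha^2\le c_0(g\rho\varepsilon+\gamma_0\rho^2\varepsilon^2)\le c_0(\bar p+\bar p^2)\varepsilon$. It also shows that $\alpha^2\le2c_0g\rho\varepsilon$ or $\alpha^2\le2c_0\gamma_0\rho^2\varepsilon^2$. Lemma 1(ii) in the first case, or Lemma 1(i) in the second, yields $w\le C'\sqrt{c_0}\,\varepsilon$.

Since $s+J\le2y$, the right side of (7) is at most $\varepsilon$ once $C$ is large. ∎

**Theorem 2.** In part (i), $\Delta=0$ by Proposition 1. So in both parts $p_\Delta$ maximizes $R_F$, and $p_\Delta\le p^*<\bar p$. Since $A(p_\Delta)=0$, right-continuity gives $h_{\max}(p_\Delta)\le0$, that is, $s=0$.

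Applying (2) with $z'-z\le b\beta=\bar pw$ gives $J\le2\bar pw+b\bar p\,\omega$, where

$$\omega=\sup_{x\le y+bp_\Delta}\big[F_{\max}(x)-F_{\max}(x-\bar pw)\big].$$

For large $C$, either sample-size condition implies $\eta\le y/2$. Hence

$$
L(\hat p)\le C'(\alpha^2+w^2+w\omega). \tag{8}
$$

*(i)* We have $0\ge h_{\max}(p_\Delta)\ge y-(y+2\bar b\bar p)F(y+bp_\Delta)$ and $y+bp_\Delta<\lambda_{ij}$. Therefore $\gamma_{ij}\ge y/(y+2\bar b\bar p)$, which is at least $2v$ for large $C$. Lemma 1(i) gives $w\le C'\alpha/\rho$.

An interval $(x-\bar pw,x]$ is covered by $\lceil2\bar p/\rho_{ij}\rceil\le3\bar p/\rho$ consecutive half-open intervals of length $\rho_{ij}w/2$, the last ending at $x$. So Lemma 1(iii) gives $\omega\le63\bar p\alpha/\rho$. By (8), $L(\hat p)\le C'\alpha^2/\rho^2\le\varepsilon$ for large $C$.

*(ii)* For large $C$ we have $\gamma_0\ge2v$. Let $a=\alpha/(\rho\sqrt{\gamma_0})$. Then $a\le(4/C)^{1/2}(\varepsilon/M)^{1/(1+\theta)}\le1$ and $\alpha\le\bar pa$. Lemma 1(i) gives $w\le C'a$.

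The Hölder bound extends to $F_{\max}$ on all of $\mathbb R$ by letting $x\uparrow\lambda$. Thus $w\omega\le C'Ma^{1+\theta}$. By (8), $L(\hat p)\le C'Ma^{1+\theta}\le\varepsilon$ for large $C$. ∎

# Supplementary Appendices

## Appendix A: Some Standard Inequalities

Let $\mathbb U$ be the empirical c.d.f. of $n$ independent uniform variables on $(0,1)$. The DKW inequality (Massart 1990) states that $\mathbb P[\sup_{t\in[0,1]}|\mathbb U(t)-t|>x]\le2e^{-2nx^2}$ for all $x>0$. We also need a local version. See Bartl and Mendelson (2023) for bounds that hold at all scales simultaneously.

**Lemma A.1.** *For $0<x\le r$,*

$$\mathbb P\Big[\sup_{0\le t\le\min\{r,1\}}|\mathbb U(t)-t|>x\Big]\le2e^{-nx^2/(10r)}.$$

*Proof.* For $r\ge1/2$, use DKW. For $r<1/2$, the process $M_t=(\mathbb U(t)-t)/(1-t)$ is a martingale, and $|M_t|\ge|\mathbb U(t)-t|$. Apply Doob's inequality to $e^{\pm\vartheta M_t}$ and optimize over $\vartheta>0$. This bounds each tail by the Chernoff bound for the event $\pm(\mathbb U(r)-r)\ge(1-r)x$. Since $(1-r)x\ge x/2$, Bernstein's estimate of that bound is at most

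$$\exp\Big(-\frac{n(x/2)^2}{2(r+x/6)}\Big)\le e^{-nx^2/(10r)}.\qquad∎$$

For finite measures, write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma A.2 (Two-point method).** *In the setting of Section 6, suppose no price has $L(p)-\Delta\le\varepsilon$ on both of two instances. Suppose the values of $\mathsf H^2$ between their single-observation laws, summed over the two historical pairs, total at most $\chi\le1$. If an algorithm satisfies (6) on both instances with $\delta\le1/8$, then $N\ge\log(1/\delta)/(6\chi)$.*

*Proof.* Let $P_0,P_1$ be the laws of the data. The algorithm yields a test whose two error probabilities sum to at most $2\delta$. By Le Cam's inequality (Tsybakov 2009, Lemma 2.3) and independence,

$$2\delta\ge\int\min\{dP_0,dP_1\}\ge\tfrac12\Big(\int\sqrt{dP_0\,dP_1}\Big)^2\ge\tfrac12(1-\chi/2)^{2N}\ge\tfrac12e^{-2N\chi}.$$

Finally, $\log(1/(4\delta))\ge\frac13\log(1/\delta)$. ∎

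## Appendix B: Omitted Proofs in Section 3

### B.1. Proof of Proposition 1

For $H\in\mathcal F$, we have $R_H(p)=p\,(y-\int_0^{y+bp}H)$. This function is locally Lipschitz, with nonincreasing right derivative $h_H(p)=\Psi_H(bp)$. Hence

$$\max_{p'\in[\underline p,\bar p]}R_H(p')-R_H(p)=\max\Big\{\int_p^{\bar p}h_H^+,\ \int_{\underline p}^ph_H^-\Big\}.$$

Since $F_{\max}\le H\le F_{\min}$, we have $h_{\min}\le h_H\le h_{\max}$. The lower bound is attained by $F_{\min}\in\mathcal F$. The upper bound is attained on $[\underline p,\bar p]$ by placing mass $1-\gamma$ above $\max\{\lambda,y+b\bar p\}$. Thus $L=\max\{A,B\}$.

The function $A$ is continuous and nonincreasing with $A(\bar p)=0$. The function $B$ is continuous and nondecreasing with $B(\underline p)=0$. So they cross, and every crossing minimizes their maximum.

Finally, suppose $p^*<\bar p$ and $y+bp^*<\lambda$. Then $h_{\max}=h_{\min}=h_F$ on $[\underline p,p^*]$. Optimality gives $h_F\ge0$ on $[\underline p,p^*)$ and $h_F(p^*)\le0$. Hence $A(p^*)=B(p^*)=0$. ∎

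### B.2. Proof of Proposition 2

Write $h(p)=\Psi_H(bp)$, $\phi=y-h$ and $\nu=2b/(y+2b\bar p)$, so that $\mu=y\nu/4$. Take $\underline p\le p\le p'\le\bar p$ and put $d=p'-p$. Then $\nu d\le1$.

We have $\phi(p)\le(y+2b\bar p)H(y+bp)$, and (2) gives $\phi(p')-\phi(p)\ge2bd\,H(y+bp)$. Therefore

$$\phi(p')\ge(1+\nu d)\,\phi(p).$$

For $t\le y/2$, this has two consequences:

- If $h(p')\ge t$, then $h(p)-t\ge(y-t)\nu d/(1+\nu d)\ge\mu d$.
- If $h(p)\le t$, then $t-h(p')\ge(y-t)\nu d\ge\mu d$.

Let $\Phi(t)=\int_I(h-t)^\pm$, and let $m(t)$ be the length of the subinterval of $I$ on which the integrand is positive. Integrating the relevant consequence over this subinterval gives $\Phi(t)\ge\mu m(t)^2/2$.

The function $\Phi$ is Lipschitz, and almost everywhere $|\Phi'(t)|=m(t)\le\sqrt{2\Phi(t)/\mu}$. So for each $a>0$, the function $\sqrt{\Phi+a}$ is $(2\mu)^{-1/2}$-Lipschitz. Let $a\downarrow0$. ∎

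## Appendix C: Omitted Proofs in Section 4

### C.1. Proof of Lemma 1

Let $q(u)=\inf\{x:F(x)\ge u\}$, and represent $\xi_k^n=q(U_k^n)$ with independent uniforms $U_k^n$. Let $\mathbb U_k$ and $V_k$ be the empirical c.d.f. and empirical quantile function of the uniforms at pair $k$. Almost surely,

$$\hat\gamma_k=\mathbb U_k(\gamma_k),\qquad \hat q_k(u)=q(V_k(u))-bp_k\quad\text{for }0<u\le\hat\gamma_k.$$

**Step 1. The event.** Put $a_0=v$ and $a_l=\max\{\gamma_l,v\}$ for $l\in[K]$. Let $\mathcal E$ be the event that, for all $k\in[K]$ and $0\le l\le K$,

$$
\sup_{0\le t\le1}|\mathbb U_k(t)-t|\le\alpha,\qquad \sup_{0\le t\le\min\{2a_l,1\}}|\mathbb U_k(t)-t|\le\tfrac{10}3\alpha\sqrt{2a_l}. \tag{9}
$$

Since $\alpha\le\sqrt{a_l}/100$, the last bound is at most $a_l/20$. By DKW and Lemma A.1, each of these $K(K+2)\le2K^2$ inequalities fails with probability at most $2e^{-N\alpha^2}=\delta/(2K^2)$. So $\mathbb P[\mathcal E]\ge1-\delta$. We work on $\mathcal E$ from now on.

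**Step 2. Quantile errors.** Let $\Gamma$ be a scale used in (4), and put $d=5\alpha\sqrt\Gamma$. Since $\Gamma\ge v$, we have $d\le\Gamma/20$.

There is an $l$ with $0.95a_l\le\Gamma\le1.05a_l$. If $\Gamma=v$, take $l=0$. If $\Gamma=\hat\gamma_l\ge v$, use $|\hat\gamma_l-\gamma_l|\le a_l/20$. For this $l$ we have $\frac{10}3\alpha\sqrt{2a_l}\le d$ and $\Gamma+d\le2a_l$. So (9) gives $|\mathbb U_k(t)-t|\le d$ for $0\le t\le\min\{\Gamma+d,1\}$.

For $0<u\le\Gamma$, it follows first that $V_k(u)\le u+d$, and then that $u\le\mathbb U_k(V_k(u))\le V_k(u)+d$. Thus

$$
|V_k(u)-u|\le d\qquad\text{for }0<u\le\Gamma. \tag{10}
$$

**Step 3. Coverage and width.** Constraint (4) is equivalent to

$$(b'-b)(p_j-p_i)\le q(V_i(u))-q(V_j(u-2d)).$$

By (10), $V_i(u)\ge u-d\ge V_j(u-2d)$. The right side is therefore nonnegative, and $b'=b$ is feasible.

For $u=t+3d$, (10) bounds the right side by $q(t+4d)-q(t)$. Using both orders of $i$ and $j$, this bounds $\rho_{ij}|b'-b|$ for every feasible $b'$. Hence

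$$
\rho_{ij}w/2\le q(t+4d)-q(t)\qquad\text{for }0<t<\Gamma-4d. \tag{11}
$$

**Step 4. The three bounds.** If $\gamma_{ij}\ge2v$, then $\hat\gamma_{ij}\in[0.95\gamma_{ij},1.05\gamma_{ij}]$. In particular $\hat\gamma_{ij}\ge v$, so (11) holds at both scales.

*(i)* Take $\Gamma=\hat\gamma_{ij}$ and $n=\lceil\Gamma/(8d)\rceil$, so that $4dn\le0.7\Gamma$. Sum (11) over $t=0.1\Gamma+4dk$ for $0\le k<n$. Since $q\ge0$ and $0.8\Gamma<\gamma_{ij}$, we obtain $n\rho_{ij}w/2\le q(0.8\Gamma)\le\bar\lambda$. Hence

$$w\le\frac{80\bar\lambda\alpha}{\rho_{ij}\sqrt\Gamma}\le\frac{83\bar\lambda\alpha}{\rho_{ij}\sqrt{\gamma_{ij}}}.$$

*(ii)* Take $\Gamma=v$, so that $4d=0.2v$. The point $x=q(0.5v)$ is a support point below $\lambda$.

If $F(x)\ge0.7v$, then $q(0.7v)=x$, and (11) with $t=0.5v$ gives $w=0$. Otherwise the growth condition gives $x-\xi_0\le0.7v/g$. Then (11) with $t=0.3v$ gives $\rho_{ij}w/2\le x-\xi_0\le0.7v/g$.

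*(iii)* Take $\Gamma=\hat\gamma_{ij}$. Then $4d\le20\alpha$, and $\Gamma\ge\gamma_{ij}-\alpha\ge F(x)-\alpha$ for $x<\lambda_{ij}$.

If the claim fails at $x$, choose $t$ with $F(x-\rho_{ij}w/2)<t<F(x)-21\alpha$. Then $0<t<\Gamma-4d$, $q(t)>x-\rho_{ij}w/2$ and $q(t+4d)\le x$. This contradicts (11). ∎

### C.2. Proof of Lemma 2

Let $F_i$ be the c.d.f. of $S_i^n$. The first inequality in (9) gives $\sup_x|\hat F_i(x)-F_i(x)|\le\alpha$ and $|\hat\gamma_i-\gamma_i|\le\alpha$. Since $x\mapsto F_i(x-bp_i)$ is the c.d.f. of $\min\{\xi,\lambda_i\}$,

$$F_{\max}(x)=\max_i\min\{F_i(x-bp_i),\gamma_i\},\qquad F_{\min}(x)=\min_iF_i(x-bp_i).$$

Put $a=(b-b_L)\bar p\ge0$. Then $x-bp_i\le x-b_Lp_i\le x+a-bp_i$. So for $H\in\{F_{\max},F_{\min}\}$ and its estimate $\hat H$,

$$H(x)-\alpha\le\hat H(x)\le H(x+a)+\alpha.$$

Substituting into the definition of $\Psi$ with $z=b_Up$ gives

$$\Psi_H(z+a)-\eta\le\Psi_{\hat H}(z)\le\Psi_H(z)+\eta.$$

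The lower bound uses $\int_0^{y+z}H(x+a)\,dx\le\int_0^{y+z+a}H$ and $z\le z+a$. Finally, $z\ge bp$ and $z+a\le bp+\bar pw=b(p+\beta)$. Monotonicity of $\Psi_H$ gives (5). ∎

### C.3. Proof of Proposition 3

Put $T=\beta(s+J)$. By the definition of $J$, for $k=1,2$,

$$
h_{\max}(p)^+\le s+kJ\qquad\text{for }\max\{\underline p,p_\Delta-k\beta\}\le p\le p_\Delta. \tag{12}
$$

**Step 1. The empirical minimax value.** Let $\hat\Delta=\hat A(\hat p)=\hat B(\hat p)$ and $p_0=\max\{\underline p,p_\Delta-\beta\}$. By monotonicity, $\hat\Delta\le\max\{\hat A(p_0),\hat B(p_0)\}$.

By (12), $A(p_0)\le\Delta+T$. Then (5) and Proposition 2 give

$$\hat A(p_0)\le\int_{p_0}^{\bar p}(h_{\max}+\eta)^+\le(\sqrt{\Delta+T}+\kappa)^2.$$

If $p_0=\underline p$, then $\hat B(p_0)=0$. Otherwise $p_0+\beta=p_\Delta$, and

$$\hat B(p_0)\le\int_{\underline p+\beta}^{p_\Delta}(h_{\min}-\eta)^-\le(\sqrt\Delta+\kappa)^2.$$

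Hence $\sqrt{\hat\Delta}\le\sqrt{\Delta+T}+\kappa$. Define $E=(\sqrt{\Delta+T}+2\kappa)^2-\Delta$. Using $4\kappa\sqrt T\le T+4\kappa^2$, we have

$$E\le2T+4\kappa\sqrt\Delta+8\kappa^2.$$

**Step 2. Overpricing.** By (5), $\int_{\underline p}^{\hat p}(h_{\min}+\eta)^-\le\hat B(\hat p)=\hat\Delta$. Proposition 2 gives $B(\hat p)\le(\sqrt{\hat\Delta}+\kappa)^2\le\Delta+E$.

**Step 3. Underpricing.** If $\hat p\ge p_\Delta-2\beta$, then (12) gives $A(\hat p)\le\Delta+3T$.

Suppose instead that $\hat p+2\beta<p_\Delta$. By (5), $\int_{\hat p+\beta}^{\bar p}(h_{\max}-\eta)^+\le\hat A(\hat p)=\hat\Delta$. Proposition 2 then gives $A(\hat p+\beta)\le\Delta+E$. Moreover,

$$\int_{\hat p}^{\hat p+\beta}h_{\max}^+\le\beta J+\int_{\hat p+\beta}^{\hat p+2\beta}h_{\max}^+\le T+A(\hat p+\beta)-A(p_\Delta)\le T+E.$$

Hence $A(\hat p)\le\Delta+2E+T$.

Since $E\ge T$, in all cases $L(\hat p)-\Delta\le2E+T\le5T+8\kappa\sqrt\Delta+16\kappa^2$. ∎

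## Appendix D: Omitted Proofs in Section 6

We describe an instance by $b$ and the law of $X=\xi-8b$, the demand at price $8$. We always take $X\ge0$, so demand is nonnegative on $[4,8]$.

The two historical pairs observe $\min\{X,y_1\}$ and $\min\{X+b\rho,y_2\}$. On the scale of $X$, the stock-out threshold of a price $p$ is $z=4-b(8-p)$. The true marginal revenue is

$$
h_F(p)=4-\mathbb E[(z-X)^+]-bp\,\mathbb P[X\le z]. \tag{13}
$$

In Design I, pair 1 reveals $X<3$ and pair 2 reveals $X<1+\rho(1-b)$, where $1+\rho(1-b)\le5/2$. The observable boundary therefore corresponds to $z=3$.

### D.1. Proof of Theorem 3

**Step 1. Two slopes that require different prices.** Use Design I. Let $0<\tau\le1/8$ and $2\tau\le m\le1/4$. Give $X$ the following law:

- mass $1/2$ on $[0,1)\cup[5/4,3/2]$, with conditional mean $\bar x$;
- a *spike* of mass $m$ on $[x_0,x_0+\tau/2]$, where $x_0=z_0-m$ and $z_0=2+\bar x/2$;
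- the remaining mass at $10$.

Then $7/4\le x_0\le11/4$. Combine this same law with $b=1$ (instance 0) and with $b=1-\tau$ (instance 1).

Since $bp=z-4+8b$, equation (13) gives

$$
h_F(p)=z_0+4(1-b)-z\qquad\text{for }3/2\le z<x_0. \tag{14}
$$

By monotonicity, $h_F\ge m$ whenever $z<x_0$. If $z\ge x_0+\tau/2$, then $bp\ge4$, and $h_F\le m+4\tau-bpm\le-m$.

In both instances, the optimal price therefore has $z\le x_0+\tau/2<3$. It lies below $8$, and Proposition 1 gives $\Delta=0$. The two losses satisfy

$$L_0(p)\ge m(\pi_0-p)^+,\qquad L_1(p)\ge m(p-\pi_1)^+,$$

where $\pi_0=4+x_0$ and $\pi_1=8-(4-x_0-\tau/2)/(1-\tau)$ both lie in $(4,8)$. Since $\pi_0-\pi_1\ge(4-x_0-\tau/2)\tau-\tau/2\ge\tau/2$,

$$
\max\{L_0(p),L_1(p)\}\ge m\tau/4\qquad\text{for every }p. \tag{15}
$$

**Step 2. Statistical distance.** The data from pair 1 have the same law in both instances. In both, pair 2 is uncensored exactly when $X<1$. Let $\sigma$ be the law of $X$ restricted to $[0,1)$, and let $\sigma_t$ be its translate by $t=\rho\tau\le1/4$. The total squared Hellinger distance in Lemma A.2 is then $\mathsf H^2(\sigma,\sigma_t)$.

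If $\sigma$ has density $2\gamma_0\sin^2(\pi x)+g$ on $[0,1)$, then

$$
\mathsf H^2(\sigma,\sigma_t)\le\pi^2\gamma_0t^2+2gt. \tag{16}
$$

To see this, write the density as $f_1^2+f_2^2$, where $f_1=\sqrt{2\gamma_0}\sin(\pi x)\mathbb 1_{[0,1)}$ and $f_2=\sqrt g\,\mathbb 1_{[0,1)}$. By the reverse triangle inequality in $\mathbb R^2$, the left side of (16) is at most $\sum_k\|f_k-f_k(\cdot-t)\|_2^2$. The first summand is at most $t^2\|f_1'\|_2^2=\pi^2\gamma_0t^2$, and the second equals $2gt$.

**Step 3. The middle term of (1).** Choose $\tau\in[17\varepsilon,34\varepsilon]$ so that $1/t$ is an integer. This is possible because $1/(17\rho\varepsilon)\ge1$.

Obtain $\sigma$ from the density in Step 2 by rounding down to multiples of $t$. Rounding commutes with translation by $t$ and cannot increase $\mathsf H^2$, so (16) still holds. Put mass $1/2-\gamma_0-g\ge3/10$ at $3/2$, and let the spike be an atom of mass $m=1/4$ at $x_0$.

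Each grid atom has mass at least $gt$. The atoms at $3/2$ and $x_0$ have mass at least $1/4$ and follow gaps of length at most $3/2$. So Assumption 1 of BSW holds with constant $g$. Also $\gamma_{12}=\gamma_0+g$, so both instances belong to the class.

The right side of (15) is $\tau/16>\varepsilon$. Lemma A.2 and (16) give

$$N\ge\frac{c\log(1/\delta)}{g\rho\varepsilon+\gamma_0\rho^2\varepsilon^2}.$$

**Step 4. The last term of (1).** Let $\sigma$ be an atom of mass $\gamma_0$ at $0$, and put mass $1/2-\gamma_0$ at $3/2$. Take $\tau=1/8$, and let the spike be an atom of mass $m=1/4$ at $x_0$. As in Step 3, both instances satisfy Assumption 1 and belong to the class.

The right side of (15) is $1/128>\varepsilon$, and $\mathsf H^2(\sigma,\sigma_t)=2\gamma_0$. Hence $N\ge\log(1/\delta)/(12\gamma_0)$.

**Step 5. The first term of (1).** If $\Delta_0<3600\varepsilon^2$, Step 4 already covers this term. Otherwise put $\zeta=\sqrt{\Delta_0}/2\le1/10$ and $\tau=3\varepsilon/\zeta\le1/10$.

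Let $b=1/4$, and let $X$ take the values $0,1,10$ with probabilities $1-\zeta-a,\ a,\ \zeta$. The two instances have $a=1/2$ and $a=1/2+\tau$. Both satisfy Assumption 1 with constant $g$, and both have $\gamma_{12}=\gamma=1-\zeta$.

On $[4,8]$ we have $z=2+p/4\ge3$. Direct calculation gives $h_{\max}(p)=\frac\gamma2(p_+-p)$ and $h_{\min}(p)=\frac12(p_--p)$, where

$$p_+=\frac{4+2a+4\zeta}{\gamma},\qquad p_-=4+2a+6\zeta.$$

Both points lie in $(4,8)$, and $p_+-p_-=\zeta(2+2a+6\zeta)/\gamma\in[3\zeta,5\zeta]$. By Proposition 1,

$$\sqrt{L(p)}=\tfrac12\max\{\sqrt\gamma\,(p_+-p),\ p-p_-\}.$$

Consequently,

$$p_\Delta=\frac{\sqrt\gamma\,p_++p_-}{1+\sqrt\gamma},\qquad \sqrt\Delta=\frac{\sqrt\gamma\,(p_+-p_-)}{2(1+\sqrt\gamma)}\in[0.7\zeta,\,1.25\zeta].$$

Thus $\Delta\le\Delta_0$. Also $\sqrt{L(p)}\ge\sqrt\Delta+\frac{\sqrt\gamma}2|p-p_\Delta|$, which gives $L(p)-\Delta\ge\frac\zeta2|p-p_\Delta|$.

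The two values of $p_\Delta$ differ by at least $2\tau$. So every price has excess loss at least $\zeta\tau/2>\varepsilon$ in one of the instances.

For each historical pair, $\mathsf H^2\le\tau^2/(4\cdot0.5)+\tau^2/(4\cdot0.3)\le2\tau^2$. Lemma A.2 with $\chi=4\tau^2=144\varepsilon^2/\Delta_0$ gives $N\ge c\Delta_0\varepsilon^{-2}\log(1/\delta)$.

Averaging the bounds from Steps 3–5 proves part (i).

**Step 6. Part (ii).** Use Design II. Let $X$ have density $\sin^2(\pi x)$ on $[0,1)$ and mass $1/2$ at $10$. Take $b\in\{1,1-\tau\}$ with $\tau=2\sqrt\varepsilon$.

For $z\ge1$, equation (13) gives $h_F(p)=b(p^*-p)$, where $p^*=4+9/(4b)<8$. At the optimum, $z\le11/4$, and both pairs reveal $X<4$. So both instances satisfy the hypothesis of Theorem 2(i).

The two optimal prices differ by at least $2\tau$, and between them $z\ge9/4$ in both instances. By concavity, every price loses at least $\frac7{16}\tau^2>\varepsilon$ in one instance. The calculation for (16), with $\gamma_0=1/2$ and $g=0$, allows $\chi=\pi^2\rho^2\tau^2/2$. Lemma A.2 completes the proof.

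**Step 7. Part (iii).** Return to Step 1, with $\tau=(17\varepsilon)^{1/(1+\theta)}\le1/8$ and $m=\min\{1/4,2\tau^\theta\}$. Then $m\ge2\tau$ and $m\ge\tau^\theta/4$. Let $\sigma$ have density $2\gamma_0\sin^2(\pi x)$. Spread mass $1/2-\gamma_0$ uniformly over $[5/4,3/2]$, and spread the spike uniformly over $[x_0,x_0+\tau/2]$.

An interval of length $r$ below the observable boundary has mass at most

$$\min\{2r,1/2\}+m\min\{1,2r/\tau\}\le2r^\theta+4r^\theta=6r^\theta.$$

So both instances satisfy the hypothesis of Theorem 2(ii) with $M=6$. The right side of (15) is at least $\tau^{1+\theta}/16>\varepsilon$. Apply Lemma A.2 with $\chi=\pi^2\gamma_0\rho^2\tau^2$. ∎

### D.2. Proof of Proposition 4

Let $b=7/8$, and let $X$ take the values $0,1,2$ with probabilities $1/8,1/8,3/4$. Assumption 1 holds with $g=1/8$.

By (13), the left and right derivatives of revenue at $p=8-2/b$ are $19/8$ and $-11/8$. This price is therefore $p^*$, and $L(p)\ge|p-p^*|$. Its threshold is $z=2<3$, so $\Delta=0$ by Proposition 1.

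D2ACD (Algorithm 1 of BSW) interpolates each empirical sales c.d.f. linearly between its jump points. It then computes the quantile $\hat d_i$ of this interpolation at level $\min_k\hat\gamma_k$. For the prices $8$ and $7$, its slope estimate $\hat b$ is the projection of $\hat d_2-\hat d_1$ onto $[1/4,1]$.

Here $\hat\gamma_1=1$. Put $W=\hat\gamma_2-\hat F_1(1)$. With probability tending to one, all sales values occur and $\hat\gamma_2>\hat F_1(0)$. In that case $\hat d_2=15/8$. Also $|\hat d_1-1|\ge|W|$, because the interpolated c.d.f. of pair 1 has slope at most $1$. Moreover, $\hat d_1\to1$ in probability. Hence $\hat b\to b$ in probability, and $|\hat b-b|\ge|W|$ with probability tending to one.

D2ACD estimates revenue from pair 1, which has no censored sales. Its optimistic and pessimistic revenues therefore both equal

$$\frac pN\sum_{n=1}^N\min\{S_1^n+\hat b(8-p),\,4\},$$

and it outputs the maximizer of this concave function. The one-sided derivatives at $8-2/\hat b$ converge in probability to $19/8$ and $-11/8$. So with probability tending to one, the output is $8-2/\hat b$ and

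$$L(p^{\mathsf{D2ACD}})\ge|2/\hat b-2/b|\ge2|W|.$$

Finally, $W$ is the difference of two independent sample proportions with mean $1/4$. Thus $\sqrt N\,W$ converges in distribution to a centered normal variable $Z$ with variance $3/8$, and $\mathbb P[|Z|\ge1/2]>0.4$. ∎
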